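\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gapx}{g_{\mathrm{apx}}}
\newcommand{\gopt}{\hat g_{\mathrm{opt}}}

\title{Short Proofs of Asymptotic Normality and the Oracle Inequality\\ in Deep Nonparametric Cox Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
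Ghosal, Meng and Li obtain asymptotic normality of subsampled ensembles of deep Cox estimators by way of an oracle inequality, a curvature bound and a pointwise error bound. We show that none of these three steps is needed. The networks are bounded, so a single variance lower bound controls both the H\'ajek remainder and the Lindeberg condition. The resulting proof covers points, vectors and contrasts together, and it allows larger subsamples. We also give a short proof of their two-sided oracle inequality, which writes the risk as an integral of minima and avoids uniform convergence of the risk-set process. One correction is necessary. The published normalization is valid below an explicit threshold for the decay exponent of the single-overlap covariance. From that threshold on we give a counterexample, and we prove that adding the Monte Carlo variance restores normality on the entire parameter range.
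\end{abstract}

\section{Introduction}\label{sec:intro}

Convergence rates of deep neural network (DNN) estimators are well understood in regression \citep{SH} and for censored data \citep{ZMW}. Distribution theory is more recent, and one way to obtain it is to average networks fitted on subsamples \citep{ML}. \citet{GML}, henceforth GML, take this approach in the nonparametric Cox model
\begin{equation}\label{eq:cox}
\lambda(t\mid\bX)=\lambda_0(t)\exp\{g_0(\bX)\},\qquad \bX\in[0,1]^{p_0},\qquad g_0(\mathbf 0)=0 .
\end{equation}
Their main theorem is a central limit theorem for the ensemble at a point. It extends to finitely many points and to log-hazard ratios $g_0(\bx^{(1)})-g_0(\bx^{(2)})$ (their Theorems~3 and~4 and Corollary~2).

GML reach it in several stages. They bound the approximation error (their Theorem~1) and prove an oracle inequality by empirical process methods for the partial likelihood (their Theorem~2). A curvature lemma turns the risk bound into a mean squared error bound on a set of good points, and the H\'ajek projection is analyzed on that set. This description follows their main text; the version available to us does not contain the appendix. We reprove the limit theorem and both supporting theorems, in three parts.

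\begin{enumerate}[leftmargin=*]
\item {\bf Normality from boundedness.}
Let $\zeta$ be the single-overlap covariance. The subsample sizes allowed by GML force $n\zeta\to\infty$. For a bounded learner, the relative variance of the higher-order Hoeffding terms is $O(1/(n\zeta))$, and so is the square of each standardized first-order summand. No risk bound is therefore required, and neither is any assumption on the optimization gap. The variance calculation is classical \citep{Hoeffding,ES}. It has been applied to ensembles by \citet{WA}, \citet{PCM} and \citet{ML}; see also \citet{GMSL}. Our point is that here it suffices, together with a bound on the bias. We prove that bound directly with the construction of \citet{Yarotsky} and \citet{SH}.

\item {\bf The oracle inequality from a minimum formula.}
The population risk and its empirical compensator are time integrals of $\min_a Pf_{t,a}$ and $\min_a P_nf_{t,a}$, for the same bounded nonnegative functions $f_{t,a}$. We compare these minima at one time and then integrate. There is no expansion of the logarithm of the risk-set average, no supremum over time, and no lower bound on the size of the risk set. The formula is a version of the profile likelihood identity \citep{Johansen}. The compensator is the empirical Kullback divergence of \citet{Senoussi}. Earlier oracle inequalities for Cox models include those of Castellan and Letu\'e \citep{Letue}, \citet{Lemler} and \citet{Bussy}, and \citet[Appendix~F]{WZYL} combine an exponential martingale with a finite cover, as we do. We have not seen the fixed-time comparison of minima used for this purpose.

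\item {\bf The exact range of the normalization.}
With $B\asymp n$ subsamples, Monte Carlo error can dominate when $\zeta$ decays very quickly. We locate the threshold and show that the statement of GML fails from there on. We then prove a limit theorem that holds on their whole range. Its variance has the form found by \citet{PCM} under moment-ratio conditions, and its proof uses the conditioning argument of \citet{Janson}.
\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:esm} define the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. The appendix contains all proofs. The main theorem needs only Appendices~\ref{app:apx} and~\ref{app:clt}.

\subsection{Notation}
We write $x_n\lesssim y_n$ if $x_n\le Cy_n$ for all large $n$, and $x_n\asymp y_n$ if the reverse also holds. The norm $\|\cdot\|_\infty$ is the supremum norm on the unit cube. For a function $f$ of one observation, $Pf$ is its expectation and $P_nf$ its sample mean.

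\section{Preliminaries}\label{sec:prelim}

\subsection{Sparse Neural Networks}
Let $\sigma_{\mathbf v}(\mathbf y)=(\mathbf y-\mathbf v)_+$, taken componentwise. A network with $L$ hidden layers and widths $\mathbf p=(p_0,\dots,p_{L+1})$, where $p_{L+1}=1$, is a map
\[
f(\bx)=\mathcal W_L\sigma_{\mathbf v_L}\mathcal W_{L-1}\cdots\mathcal W_1\sigma_{\mathbf v_1}\mathcal W_0\bx .
\]
Call $f$ admissible if its weights and shifts lie in $[-1,1]$ and at most $s$ of them are nonzero. Put
\[
\cF=\{g=f-f(\mathbf 0): f\text{ admissible},\ \|g\|_\infty\le F\}.
\]
The bound on the weights is entrywise, as in \citet{SH} and \citet{GMSL}. The row-sum norm in the notation section of GML cannot be the intended one, since it makes every network $1$-Lipschitz.

\subsection{Censored Data and Compositional H\"older Classes}
The event time $T_U$ has hazard \eqref{eq:cox} and is independent of the censoring time $T_C$ given $\bX$. Follow-up ends at time $\tau$, so $T_C\le\tau$, and $\Lambda_0(t)=\int_0^t\lambda_0$ is finite on $[0,\tau]$. The sample $\cD_n$ consists of $n$ independent copies $D_i$ of $D=(T,\Delta,\bX)$, where $T=\min(T_U,T_C)$ and $\Delta=\mathbb I(T_U\le T_C)$. Let $Y(t)=\mathbb I(T\ge t)$.

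A function on a cube is $\gamma$-smooth if its derivatives of order at most $\lceil\gamma\rceil-1$ are bounded and those of the top order are H\"older with exponent $\gamma+1-\lceil\gamma\rceil$. As in GML,
\[
g_0=g^{(q)}\circ\dots\circ g^{(0)},\qquad g^{(i)}:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}},\qquad |a_i|,|b_i|\le K,
\]
where each coordinate of $g^{(i)}$ is a $\gamma_i$-smooth function of $t_i$ variables. In particular $\|g_0\|_\infty\le K$. Set
\[
\gamma_i^*=\gamma_i\prod_{l>i}\min(\gamma_l,1),\qquad c=\min_i\frac{2\gamma_i^*}{2\gamma_i^*+t_i},\qquad \phi_n=n^{-c}.
\]
The exponent $c$ is denoted by $c_{\mathrm{eff}}$ in GML.

\section{The Partial Likelihood and the Subsampled Ensemble}\label{sec:esm}

Let $S(t;g)=P\{Y(t)e^{g(\bX)}\}$ and $S_n(t;g)=P_n\{Y(t)e^{g(\bX)}\}$. The log partial likelihood and its population version are
\[
L_n(g)=P_n[\Delta\{g(\bX)-\log S_n(T;g)\}],\qquad L_0(g)=P[\Delta\{g(\bX)-\log S(T;g)\}].
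\]
Let $\gopt$ maximize $L_n$ over $\cF$, and let $\gapx$ minimize $\|g-g_0\|_\infty$ over $\cF$. The risk of $g$ and the optimization gap of an estimator $\hat g\in\cF$ are
\[
R(g)=L_0(g_0)-L_0(g),\qquad \mathcal Q_n(\hat g)=\E\{L_n(\gopt)-L_n(\hat g)\}.
\]

A base learner maps $r$ observations to an element of $\cF$. It may be randomized, with an independent seed for each fit, and the law of its output does not depend on the order of the observations. Draw $B$ subsets $\mathcal I^1,\dots,\mathcal I^B$ of $\{1,\dots,n\}$ of size $r$, independently and uniformly, and let $\hat g^b$ be the fit on $\mathcal I^b$. The ensemble is $\hat g_B=B^{-1}\sum_b\hat g^b$.

Fix points $\bx^{(1)},\dots,\bx^{(p)}$, and let $\hat\bg^b$, $\hat\bg_B$ and $\bg_0$ be the vectors of values at these points. For a fit $\hat\bg$ on $D_1,\dots,D_r$, define
\[
\mathbf V_r=\operatorname{Cov}(\hat\bg),\qquad \bPsi_r=\operatorname{Cov}\{\E(\hat\bg\mid D_1)\}.
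\]
Two fits that share only $D_1$ are conditionally independent and identically distributed given $D_1$. Hence $\bPsi_r$ is the single-overlap covariance matrix of GML. We denote its diagonal entries by $\zeta_r(\bx^{(j)})$.

\section{Theoretical Results}\label{sec:theory}

We begin with the architecture, which is that of Condition~2 in GML.

\begin{condition}\label{c:net}
For some $\delta\ge0$ and $\mu>1$, we have $F\ge\max(K,1)$ and
\[
\log n\lesssim L\lesssim\log^\mu n,\qquad n^{1+\delta}\phi_n\lesssim\min_{1\le l\le L}p_l\le\max_{1\le l\le L}p_l\lesssim n,\qquad s\asymp n^{1+\delta}\phi_n\log n .
\]
\end{condition}

Write $\eta=\delta/(1-c)$, which equals the exponent $\eta$ of GML, and $e_n=\phi_nn^\delta L\log^2n$.

\begin{theorem}[Approximation Error]\label{t:apx}
Under Condition~\ref{c:net}, $\|\gapx-g_0\|_\infty^2\lesssim\phi_n^{1+\eta}$.
\end{theorem}

\begin{theorem}[Oracle Inequality]\label{t:oracle}
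Under Condition~\ref{c:net}, for every $\epsilon\in(0,1]$ and every estimator $\hat g\in\cF$,
\[
\max\Big\{0,\frac{\mathcal Q_n(\hat g)}{1+\epsilon}-Ce_n\Big\}\le\E R(\hat g)\le(1+\epsilon)\mathcal Q_n(\hat g)+C\|\gapx-g_0\|_\infty^2+Ce_n ,
\]
where $C$ depends only on $\epsilon$, $F$ and the constants in Condition~\ref{c:net}.
\end{theorem}

Taking $\epsilon=1$ gives Theorem~2 of GML. The lower bounds on the event and survival probabilities in their Condition~1 play no part.

For the ensemble, Condition~\ref{c:net} is imposed at the subsample size $r$. We need two more of the assumptions of GML.

\begin{condition}\label{c:bias}
For some $\xi\in(0,1)$ and each evaluation point $\bx$,
\[
|\E\hat g^b(\bx)-\gapx(\bx)|\lesssim|\gapx(\bx)-g_0(\bx)|^{1-\xi}.
\]
\end{condition}

\begin{condition}\label{c:cov}
We have $B\gtrsim n$ and $r=\lfloor n^\alpha\rfloor$. For some $\nu\ge1$, $\zeta_r(\bx)\gtrsim r^{-\nu}$ at each evaluation point. The smallest eigenvalue of the correlation matrix of $\bPsi_r$ is bounded away from zero.
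\end{condition}

Condition~\ref{c:bias} is their Condition~3. Condition~\ref{c:cov} combines their Conditions~5 and~6, and its last requirement is automatic for $p=1$. GML ask for the lower bound on $\zeta_r$ over the whole cube. That cannot hold, because $\zeta_r(\mathbf 0)=0$, so we assume it only at the evaluation points. As in their paper, put
\[
m_0=c(1+\eta)(1-\xi),\qquad \mathcal B_{r,\delta}=\big\{\bx:\E\{\hat g^b(\bx)-g_0(\bx)\}^2\le M_re_r\big\},
\]
where $M_r\to\infty$ slowly, by which we mean $M_r=r^{o(1)}$. We work in the range
\begin{equation}\label{eq:window}
1\le\nu<1+\frac{m_0}2,\qquad \frac1{2-\nu+m_0}<\alpha<\frac1\nu .
\end{equation}
It contains the range of GML, who have the same lower limit for $\alpha$ but require $\delta<c$ and $\alpha<1/(\nu+c-\delta)$.

\begin{theorem}[Asymptotic Normality]\label{t:clt}
Assume Conditions~\ref{c:net}--\ref{c:cov}, \eqref{eq:window}, and at least one of the following:
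\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\nu<2$;
\item $\nu<2+c-\delta$, and the evaluation points lie in $\mathcal B_{r,\delta}$;
\item $B\gtrsim(n/r)^2$.
\end{enumerate}
Then, for every deterministic sequence of nonzero vectors $\bw=\bw_n\in\mathbb R^p$,
\begin{equation}\label{eq:clt}
\frac{\bw^\top(\hat\bg_B-\bg_0)}{\sqrt{(r^2/n)\,\bw^\top\bPsi_r\bw}}\xrightarrow{d}\mathcal N(0,1).
\end{equation}
Consequently $\sqrt{n/r^2}\,\bPsi_r^{-1/2}(\hat\bg_B-\bg_0)\xrightarrow{d}\mathcal N_p(\mathbf 0,\mathbf I_p)$.
\end{theorem}

The case $p=1$ is the pointwise limit, and $\bw=(1,-1)^\top$ gives the log-hazard ratio. GML assume that the points lie in $\mathcal B_{r,\delta}$, so case (b) contains their Theorems~3 and~4 and Corollary~2 whenever $\nu<2+c-\delta$. Case (a) removes the restriction on the points. It holds automatically if $\alpha\ge1/2$, and thus in every setting where GML justify their variance estimator. It also holds automatically if $\delta<c\le2/3$, since then $m_0<c/(1-c)\le2$.

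For very smooth $g_0$, their hypotheses also permit $\nu\ge2+c-\delta$. The next two results settle that case.

\begin{theorem}[Monte Carlo Correction]\label{t:mc}
Assume only Conditions~\ref{c:net}--\ref{c:cov} and \eqref{eq:window}. Then
\[
\Big(\frac{r^2}n\bPsi_r+\frac1B\mathbf V_r\Big)^{-1/2}(\hat\bg_B-\bg_0)\xrightarrow{d}\mathcal N_p(\mathbf 0,\mathbf I_p).
\]
Moreover, \eqref{eq:clt} holds if and only if $n\,\bw^\top\mathbf V_r\bw/(Br^2\,\bw^\top\bPsi_r\bw)\to0$.
\end{theorem}

\begin{proposition}\label{p:sharp}
Let $\delta<c$, assume \eqref{eq:window}, and suppose that $\nu\ge2+c-\delta$ and $B=n$. There are a Cox model, a base learner and a point of $\mathcal B_{r,\delta}$ for which \eqref{eq:clt} fails, although Conditions~\ref{c:net}--\ref{c:cov} hold. The example also meets the other two conditions of GML: $\Prob(\Delta=1\mid\bX)$ and $\Prob(T_U\ge\tau\mid\bX)$ are bounded away from zero, and $\mathcal Q_r(\hat g^b)\lesssim e_r$.
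\end{proposition}

Such parameters occur within the range of GML. For example, $c=9/10$, $\delta=4/5$ and $\xi=1/81$ give $m_0=8$, and one may then take $\nu=4$ and $\alpha=1/5\in(1/6,1/4.1)$. So Theorem~\ref{t:clt} proves their statement for exactly those parameters for which it is true.

\section{Conclusion}\label{sec:conc}
The limit theorem and the oracle inequality for deep Cox estimators can be proved separately. The first rests on boundedness and orthogonality, and the second on one exponential bound and a minimum formula. We neither use nor reprove the pointwise error bound of GML (their Corollary~1) or the consistency of their jackknife estimator (their Theorem~5). Conditions~\ref{c:bias} and~\ref{c:cov} remain assumptions, as they are in GML, and verifying them for a concrete training algorithm is a separate problem.

\appendix

\section{Proof of Theorem~\ref{t:apx}}\label{app:apx}

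We follow the construction of \citet{Yarotsky} and \citet{SH}, arranged so that it works for any constants in Condition~\ref{c:net}. Fix $\epsilon>0$ and let $k$ be a large integer. Constants in $O(\cdot)$ may depend on $\epsilon$ but not on $k$. We ignore the bound on the size of the parameters until the last step.

\medskip\noindent\emph{Products.}
Let $\Theta(u)=2\min(u,1-u)$ on $[0,1]$, and let $\Theta_j$ be its $j$th iterate. Iterating the identity $4u(1-u)=\Theta(u)+\Theta(u)\{1-\Theta(u)\}$ gives $u^2=u-\sum_{j\ge1}4^{-j}\Theta_j(u)$. One hidden layer can compute any continuous piecewise linear function of one variable. A layer of size $O(1)$ can therefore advance $\Theta_j$ and the partial sum by any fixed number of terms. Now use $uv=2\{(u+v)/2\}^2-(u^2+v^2)/2$, and clip each result to $[0,1]$ by $y\mapsto y_+-(y-1)_+$. For any fixed $A$, this multiplies a fixed number of inputs from $[0,1]$ to accuracy $k^{-A}$, with depth at most $\epsilon\log k$ and with width and parameter sizes $O(1)$.

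\medskip\noindent\emph{Components.}
Rescale all the intervals $[a_i,b_i]$ to $[0,1]$. Let $f$ be a coordinate of $g^{(i)}$, and put $M=\lfloor k^{1/t_i}\rfloor$. For $\mathbf z\in\{0,1/M,\dots,1\}^{t_i}$, let $f_{\mathbf z}$ be the Taylor polynomial of $f$ at $\mathbf z$ of degree $\lceil\gamma_i\rceil-1$. The products of hat functions below sum to one, so
\[
\Big|f(\bx)-\sum_{\mathbf z}f_{\mathbf z}(\bx)\prod_{j\le t_i}(1-M|x_j-z_j|)_+\Big|=O(M^{-\gamma_i}).
\]
The sum is a linear combination, with bounded coefficients, of $O(k)$ products of boundedly many hats and coordinates. Computing these products in parallel with $A=1+\gamma_i/t_i$, and clipping the total, approximates $f$ within $O(k^{-\gamma_i/t_i})$.

\medskip\noindent\emph{Composition.}
Compose these networks. Since $g^{(l)}$ is H\"older with exponent $\min(\gamma_l,1)$, the total error is
\[
O\Big(\sum_ik^{-\gamma_i^*/t_i}\Big)=O\big(k^{-c/(2-2c)}\big).
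\]
The network has depth at most $(q+2)\epsilon\log k$, width $O(k)$, and $O(k\log k)$ nonzero parameters. These have size $O(1)$, except in $O(1)$ layers where they have size $O(k)$.

\medskip\noindent\emph{Normalization.}
Let $w_l\ge1$ bound the parameters of the $l$th affine map. Divide its weights by $w_l$ and its shifts by $w_0\cdots w_l$. All parameters now lie in $[-1,1]$, and by homogeneity the nonnegative output has been divided by $\prod_lw_l=k^{O(1)}$. Copying a nonnegative number $k$ times and adding the copies with weights in $[0,1]$ multiplies it by any chosen factor in $[0,k]$. Thus $O(1)$ further layers restore the original scale of $g_0$. Add identity layers of width one to reach depth $L$.

Choose $\epsilon$ small, and then $k=\lfloor\epsilon'n^{1-c+\delta}\rfloor$ with $\epsilon'$ small. By Condition~\ref{c:net}, the resulting network $\tilde f$ is admissible for large $n$. It approximates $g_0-a_{q+1}$, and $g_0(\mathbf 0)=0$. Hence $\tilde g=\tilde f-\tilde f(\mathbf 0)$ has error $d=\|\tilde g-g_0\|_\infty$ with $d^2\lesssim k^{-c/(1-c)}\asymp\phi_n^{1+\eta}$. Finally, $\tilde gF/(F+d)$ belongs to $\cF$ and lies within $2d$ of $g_0$. \qed

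\section{Proof of Theorem~\ref{t:oracle}}\label{app:oracle}

We use one published bound. By Lemma~5 of \citet{SH}, the admissible networks can be covered by at most $\{2u^{-1}(L+1)\prod_{l=0}^{L+1}(p_l+1)^2\}^{s+1}$ balls of $\|\cdot\|_\infty$-radius $u$. Centering doubles the radius, and so does moving the centers into $\cF$. Taking $u=1/(4n)$ gives a $1/n$-net $\cF_n\subset\cF$ with $\log|\cF_n|\lesssim sL\log n\lesssim ne_n$.

For finite families of random variables, write $U\preceq V$ if
\[
\E\max_j\{U_j-(1+\epsilon)V_j\}\le C_\epsilon e_n\quad\text{for every }\epsilon\in(0,1],
\]
where $C_\epsilon$ depends only on the quantities allowed in the theorem. This relation is transitive.

Let $N_i(t)=\Delta_i\mathbb I(T_i\le t)$. These counting processes have no common jumps, and their compensators are $A_i(t)=\int_0^tY_ie^{g_0(\bX_i)}\,d\Lambda_0$ \citep{AG}. Unmarked integrals below are over $[0,\tau]$.

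\begin{lemma}\label{l:max}
Let $\beta>0$ depend only on $F$. Consider a family of at most $\exp\{O(ne_n)\}$ pairs $(U,V)$, each of one of the following forms:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $U=P_nf$ and $V=Pf$, where $0\le f\le\beta$;
\item $U=n^{-1}\sum_i\int u_i\,dN_i$ and $V=n^{-1}\sum_i\int u_i\,dA_i$, where the $u_i$ are predictable, $|u_i|\le\beta$, and $n^{-1}\sum_i\int u_i^2\,dA_i\le\beta V$.
\end{enumerate}
Then $U\preceq V$ and $V\preceq U$.
\end{lemma}

\begin{proof}
For $|\lambda|\le1/\beta$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
\[
\E\exp\{n\lambda(U-V)-n\beta\lambda^2V\}\le1 .
\]
In case (i) this follows by independence. In case (ii) it follows because
\[
\exp\Big\{\sum_i\int_0^t\lambda u_i\,dN_i-\sum_i\int_0^t(e^{\lambda u_i}-1)\,dA_i\Big\}
\]
is a nonnegative local martingale starting at one, namely the stochastic exponential of $\sum_i\int_0^t(e^{\lambda u_i}-1)\,d(N_i-A_i)$. Take $\beta\lambda=\epsilon$ and then $\beta\lambda=-\epsilon/(1+\epsilon)$, and apply Jensen's inequality in the form $\E\max_jZ_j\le\log\sum_j\E e^{Z_j}$.
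\end{proof}

Let $\ell(g)=L_n(g_0)-L_n(g)$. We shall show that $\ell\preceq R\preceq\ell$ as families indexed by $g\in\cF_n$.

\medskip\noindent\emph{Step 1: the minimum formula.}
Put $h=g-g_0$, $h_i=h(\bX_i)$ and $\kappa(u)=e^u-1-u\ge0$. Define
\[
a_t=\log\frac{S(t;g)}{S(t;g_0)},\qquad \hat a_t=\log\frac{S_n(t;g)}{S_n(t;g_0)},\qquad f_{t,a}=Y(t)e^{g_0(\bX)}\kappa\{h(\bX)-a\},
\]
with $\log(0/0)=0$. Then $|h|,|a_t|,|\hat a_t|\le2F$, and $\hat a_t$ is predictable. The convex function
\[
a\mapsto Pf_{t,a}=e^{-a}S(t;g)-S(t;g_0)+P\{Y(t)e^{g_0}(a-h)\}
\]
is minimized at $a_t$, where its first two terms cancel. The same holds for $P_n$ and $\hat a_t$. Write $\rho_t=\min_aPf_{t,a}$ and $\hat\rho_t=\min_aP_nf_{t,a}$. Since $R=\E\int(a_t-h_1)\,dN_1=\E\int(a_t-h_1)\,dA_1$, we obtain
\begin{align}
R&=\int\rho_t\,d\Lambda_0=P\{\Delta\,\kappa(h-a_T)\},\label{eq:R}\\
\hat R&:=\int\hat\rho_t\,d\Lambda_0=\frac1n\sum_i\int(\hat a_t-h_i)\,dA_i=\frac1n\sum_i\int\kappa(h_i-\hat a_t)\,dA_i.\label{eq:Rhat}
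\end{align}
Choose $\beta\ge4F$, depending only on $F$, so that $u^2/\beta\le\kappa(u)\le\beta u^2$ and $e^F\kappa(u)\le\beta$ for $|u|\le4F$. Taking $a=0$ in the minimum gives
\begin{equation}\label{eq:quad}
0\le R(g)\le P\{\Delta\,\kappa(h)\}\le\beta\|g-g_0\|_\infty^2 .
\end{equation}
Also $\ell=n^{-1}\sum_i\int(\hat a_t-h_i)\,dN_i$. By \eqref{eq:Rhat}, Lemma~\ref{l:max}(ii) applies with $u_i=\hat a_t-h_i$, and it gives $\ell\preceq\hat R\preceq\ell$.

\medskip\noindent\emph{Step 2: $\hat R\preceq R$.}
Insert $a_t$ in the empirical minimum, and apply parts (ii) and (i) of the lemma in turn. By \eqref{eq:R},
\[
\hat R\le\frac1n\sum_i\int\kappa(h_i-a_t)\,dA_i\ \preceq\ P_n\{\Delta\,\kappa(h-a_T)\}\ \preceq\ R .
\]

\medskip\noindent\emph{Step 3: $R\preceq\hat R$.}
Fix $t$. Apply Lemma~\ref{l:max}(i) to the functions $f_{t,a}$, with $g\in\cF_n$ and with $a$ on a grid of mesh $1/n$ in $[-2F,2F]$. At the grid point $a$ nearest to $\hat a_t$, we have $\rho_t\le Pf_{t,a}$ and $P_nf_{t,a}\le\hat\rho_t+e^{5F}/n$. Hence $\rho_t\preceq\hat\rho_t$, with constants free of $t$.

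Integrating over $t$ already gives $R\preceq\hat R$, apart from a factor $\Lambda_0(\tau)$ in the constant. To remove it, note that $\Prob(T\ge t\mid\bX)=\Prob(T_C\ge t\mid\bX)\exp\{-e^{g_0(\bX)}\Lambda_0(t)\}$. Thus $\rho_t\exp\{e^{-F}\Lambda_0(t)\}$ is a minimum of nonincreasing functions of $t$, and is itself nonincreasing. Let $z=e^F\log(1+1/\epsilon)$, so that $\int_z^\infty\exp(-e^{-F}y)\,dy=\epsilon\int_0^z\exp(-e^{-F}y)\,dy$. By this monotonicity, the part of $\int\rho_t\,d\Lambda_0$ where $\Lambda_0>z$ is at most $\epsilon$ times the rest. As $\hat\rho_t\ge0$,
\[
R-(1+\epsilon)^2\hat R\le(1+\epsilon)\int_{\{\Lambda_0\le z\}}\{\rho_t-(1+\epsilon)\hat\rho_t\}\,d\Lambda_0 .
\]
The expected maximum of the right side over $\cF_n$ is at most $2zC_\epsilon e_n$, as required.

\medskip\noindent\emph{Step 4: conclusion.}
Both $\ell$ and $R$ are $2$-Lipschitz in $\|\cdot\|_\infty$, so $\ell\preceq R\preceq\ell$ extends from the net to $\cF$:
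\begin{equation}\label{eq:two}
\E\sup_{\cF}\{R-(1+\epsilon)\ell\}\le Ce_n,\qquad \E\sup_{\cF}\{\ell-(1+\epsilon)R\}\le Ce_n .
\end{equation}
Together with \eqref{eq:quad}, this gives
\[
-Ce_n\le\E\ell(\gopt)\le\E\ell(\gapx)\le2\beta\|\gapx-g_0\|_\infty^2+Ce_n .
\]
Now evaluate \eqref{eq:two} at $\hat g$ and substitute $\E\ell(\hat g)=\mathcal Q_n(\hat g)+\E\ell(\gopt)$. The first inequality gives the upper bound of the theorem, and the second gives the lower bound. \qed

\section{Proof of Theorem~\ref{t:clt}}\label{app:clt}

We may assume that $\bw$ is a unit vector. Put $G_b=\bw^\top\hat\bg^b$ and
\[
\bar G=\bw^\top\hat\bg_B,\quad \theta=\E G_1,\quad v=\Var G_1,\quad \zeta=\bw^\top\bPsi_r\bw,\quad \sigma^2=r^2\zeta/n .
\]
Condition~\ref{c:cov} gives $\zeta\gtrsim r^{-\nu}$. Since $\alpha\nu<1$, we have
\begin{equation}\label{eq:key}
|G_b|\le\sqrt p\,F\qquad\text{and}\qquad n\zeta\to\infty .
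\end{equation}

Let $H(I)$ be the value of $G_1$ on the subsample $I$, averaged over the seed, and let $\E_i$ integrate out $D_i$. Expanding $\prod_{i\in I}\{\E_i+(1-\E_i)\}H(I)$ gives the Hoeffding decomposition $H(I)=\theta+\sum_{\emptyset\ne J\subset I}H_J$. Here $H_J$ is a function of $(D_i)_{i\in J}$, and by symmetry it does not depend on $I$. The $H_J$ are orthogonal, because $\E_iH_J=0$ for $i\in J$. Let $\pi_J=\Prob(J\subset\mathcal I^1)\le(r/n)^{|J|}$. Averaging the decomposition and its variance over $I$ gives
\begin{equation}\label{eq:hoef}
U:=\E(G_1\mid\cD_n)=\theta+\sum_{J\ne\emptyset}\pi_JH_J,\qquad \sum_{J\ne\emptyset}\pi_J\E H_J^2=\Var H(I)\le v .
\end{equation}
Therefore
\begin{equation}\label{eq:four}
\frac{\bar G-\bw^\top\bg_0}\sigma=\sum_{i=1}^n\frac{H_{\{i\}}}{\sqrt{n\zeta}}+\sum_{|J|\ge2}\frac{\pi_JH_J}\sigma+\frac{\theta-\bw^\top\bg_0}\sigma+\frac{\bar G-U}\sigma .
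\end{equation}
We treat the four terms in order.

\medskip\noindent\emph{Linear term.}
The $H_{\{i\}}$ are independent, identically distributed and centered, with variance $\zeta$. By \eqref{eq:key}, each summand is bounded by $2\sqrt pF/\sqrt{n\zeta}\to0$. Lindeberg's theorem gives the limit $\mathcal N(0,1)$.

\medskip\noindent\emph{Higher-order terms.}
By orthogonality and \eqref{eq:hoef}, the second moment is at most $(r/n)^2v/\sigma^2=v/(n\zeta)$. This tends to zero by \eqref{eq:key}.

\medskip\noindent\emph{Bias.}
Condition~\ref{c:bias} and Theorem~\ref{t:apx} give $(\theta-\bw^\top\bg_0)^2\lesssim r^{-m_0}$. The square of the third term is thus $O(nr^{-(2-\nu+m_0)})$, which tends to zero by \eqref{eq:window}.

\medskip\noindent\emph{Monte Carlo error.}
Given $\cD_n$, the $G_b$ are independent with mean $U$. So the last term has second moment at most
\[
\frac v{B\sigma^2}=\frac{nv}{Br^2\zeta}\lesssim vr^{\nu-2}.
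\]
This tends to zero in case (a), since $v$ is bounded, and in case (b), since $v\le pM_re_r=r^{\delta-c+o(1)}$. In case (c) the middle expression is $O(v/(n\zeta))$.

\medskip
This proves \eqref{eq:clt}. For the vector statement, take $\bw=\bPsi_r^{-1/2}\mathbf u$ with $\mathbf u$ fixed, and use the Cram\'er--Wold theorem. \qed

\section{Proofs of Theorem~\ref{t:mc} and Proposition~\ref{p:sharp}}

\begin{proof}[Proof of Theorem~\ref{t:mc}]
Keep the notation of Appendix~\ref{app:clt}. The first three terms of \eqref{eq:four} were handled without (a)--(c), so $Z_1=(U-\bw^\top\bg_0)/\sigma$ is asymptotically standard normal.

From \eqref{eq:hoef} we have $r\zeta\le v$ and $\Var U\le rv/n$. Apply the latter bound to $(G_1-\theta)^2$ in place of $G_1$. It shows that $U'=\E\{(G_1-\theta)^2\mid\cD_n\}$, which has mean $v$, satisfies
\[
\Var(U'/v)\le\frac{r\,\E(G_1-\theta)^4}{nv^2}\lesssim\frac r{nv}\le\frac1{n\zeta}\to0 .
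\]
Hence $\hat v=\Var(G_1\mid\cD_n)=U'-(U-\theta)^2$ satisfies $\hat v/v\to1$ in probability.

Given $\cD_n$, the Berry--Esseen error for the mean of the bounded variables $G_b$ is $O((B\hat v)^{-1/2})$, and $Bv\gtrsim n\zeta\to\infty$. So the conditional law of $Z_2=(\bar G-U)/\sqrt{v/B}$ tends to $\mathcal N(0,1)$ in probability. Since $Z_1$ is a function of $\cD_n$, it follows that $(Z_1,Z_2)\xrightarrow{d}\mathcal N_2(\mathbf 0,\mathbf I_2)$. Passing to subsequences along which the coefficients converge, we get
\[
\frac{\bar G-\bw^\top\bg_0}{\sqrt{\sigma^2+v/B}}=\frac{\sigma Z_1+\sqrt{v/B}\,Z_2}{\sqrt{\sigma^2+v/B}}\xrightarrow{d}\mathcal N(0,1).
\]
The Cram\'er--Wold theorem again gives the vector statement. The statistic in \eqref{eq:clt} is this one multiplied by $\{1+v/(B\sigma^2)\}^{1/2}$, so it has a standard normal limit exactly when $v/(B\sigma^2)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
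Let $\bX$ be uniform on the cube, $g_0=0$, $\lambda_0=1$ and $T_C=\tau=1$. The two conditional probabilities are then $1-e^{-1}$ and $e^{-1}$. Take any architecture satisfying Condition~\ref{c:net}. Let $W_i=\operatorname{sign}(X_{i1}-1/2)$, and define the fit on $D_1,\dots,D_r$ by
\[
\hat g(\bx)=\vartheta x_1,\qquad \vartheta=r^{-\nu/2}\sum_{i=1}^rW_i+r^{(\delta-c)/2}\prod_{i=1}^rW_i .
\]
Since $\nu>2$ and $\delta<c$, we have $|\vartheta|\le1$ for large $r$. A single path through the network computes $\hat g$, so $\hat g\in\cF$. Condition~\ref{c:bias} holds because $\E\hat g=\gapx=g_0=0$. At a point with $x_1=1$,
\[
\zeta=r^{-\nu},\qquad v=\E\vartheta^2=r^{1-\nu}+r^{\delta-c}=o(e_r).
\]
Thus Condition~\ref{c:cov} holds, and the point lies in $\mathcal B_{r,\delta}$. The lower bound of Theorem~\ref{t:oracle} and \eqref{eq:quad} give $\mathcal Q_r(\hat g)\lesssim\E\vartheta^2+e_r\lesssim e_r$. However, $nv/(Br^2\zeta)\ge r^{\nu-2-c+\delta}\ge1$, so \eqref{eq:clt} fails by Theorem~\ref{t:mc}.
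\end{proof}

\end{document}
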